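\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Secrecy capacity of a class of finite-field fading relay eavesdropper
channels with cost-limited jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study orthogonal relay eavesdropper channels in which the relay has a
noiseless link to the destination and jams the eavesdropper under a cost
constraint. For discrete memoryless channels whose direct link has a state
known to the destination, we give a new single-letter outer bound. It is
obtained by making the state depend on the jamming signal, one symbol at a
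time, without changing the distribution seen by either receiver. The bound
yields the exact secrecy capacity, at every jamming budget, of a class of
linear multi-antenna fading channels over finite fields. In this class the
eavesdropper sees the noiseless sum of the two inputs, and the cost is
determined by nested subspaces. The fading law is arbitrary, provided that the
field has at least as many elements as there are states or that the channel
matrices have nested kernels. The source-relay link is absent or deterministic,
and the relay can forward its secrecy capacity privately. Under the same
assumptions on the relay links, we solve the erasure wiretap channel with a
Hamming constraint on the jamming for all erasure probabilities. An example
shows that a previously stated capacity formula for orthogonal relay
eavesdropper channels can exceed the secrecy capacity by an unbounded amount.
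Partial results are given for binary symmetric direct links.
\end{abstract}

\section{Introduction}

On a wiretap channel, no secret communication is possible when the destination
receives a degraded version of the eavesdropper's signal \cite{Wyner,CK}. A
relay can change this even if it knows nothing about the message, by sending a
random signal that harms the eavesdropper more than the destination. This is
the idea behind noise forwarding \cite{LaiElGamal} and cooperative jamming
\cite{TekinYener,Tang}. The basic question is how much secrecy a given amount
of jamming can buy.

The difficulty lies in the converse. The source and a deaf relay use
independent signals, but these signals become dependent once one conditions on
past channel outputs. The Sato-type bound of Tang, Liu, Spasojevi\'c and Poor
\cite{Tang} is tight for degraded channels. For non-degraded channels,
structured codes can beat independent and identically distributed (i.i.d.)
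signaling \cite{HeYener}, and the sharp results that we know of concern degrees
of freedom or constant gaps \cite{XieUlukus,FritschekWunder,ChenGeng}.

Aggarwal, Sankar, Calderbank and Poor \cite{ASCP} added an eavesdropper to the
relay channel with orthogonal components of \cite{EGZ}. They bounded the
secrecy capacity by letting the source and relay cooperate, and asked for the
companion bound in which the relay-destination link is noiseless. In two of
their examples, the relay masks a source bit by adding a random bit to it at
the eavesdropper. There the direct link is noiseless and the masking is free.

In this paper we take up their question when the direct link has a random state
known to the destination and jamming has a cost. Our outer bound rests on the
following observation. Once the source-relay link is accounted for, the error
probability depends only on the joint law of the source signal and the states.
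The states may therefore be coupled with the jamming signal in any way that
leaves them i.i.d. We choose a coupling, adapted to the code, in which the
direct link tends to fail exactly where the relay jams. The result is a
single-letter bound.

We then show that this bound is the secrecy capacity of a class of linear
fading channels over a finite field (Theorem~\ref{th:linear}). The eavesdropper
sees the sum of the inputs without noise, and the cost is determined by a chain
of subspaces. We assume that the field is large enough or that the channel
matrices have nested kernels. We also assume that the source-relay link is
deterministic and that the relay can forward what it securely receives. Time
sharing among subspaces, with i.i.d.\ jamming inside each subspace, is optimal.
The class contains the layered model of fading of \cite{ADT,TseYates} with a
power constraint on the relay.

The simplest case shows the form of the answer. Let the direct link be a binary
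erasure channel with erasure probability $\lambda\in(0,1)$. Let the
eavesdropper see every bit, except that a deaf relay may flip an average
fraction $w\le 1/2$ of them. Then, with $h$ the binary entropy,
\begin{equation}\label{eq:intro}
C_s=\begin{cases}
w\log\dfrac{1}{2^{\lambda}-1}, & w\le 1-2^{-\lambda},\\[2mm]
h(w)-\lambda, & w\ge 1-2^{-\lambda}.
\end{cases}
\end{equation}
Each flip thus buys a bounded number of secret bits. The Sato-type bound of
\cite{Tang} equals $(1-\lambda)h(w)$ here, and the cooperative bound is at
least as large. Both have infinite slope at $w=0$. The same phenomenon shows
that the formula stated for Case~2 in \cite[Theorem 4]{ASCP} is not achievable
in general (Example~\ref{ex:false}).

Several ingredients come from earlier work. Exploiting the fact that only
marginals matter goes back to Sato \cite{Sato}. Building a coupling one
coordinate at a time is in the spirit of Marton \cite{Marton}. The closest
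mathematical relative of \eqref{eq:intro} is Samorodnitsky's inequality for
noisy functions on the cube \cite{Sam,HSS}, where the constant $2^\lambda-1$
already appears and which suggested the answer (Remark~\ref{rem:sam}). The
greedy choice of subspaces follows the construction of multicast codes in
\cite{Jaggi}.

Section~\ref{s:model} defines the channels. Section~\ref{s:dmc} gives the
bounds for discrete memoryless channels. Section~\ref{s:linear} contains the
capacity theorems and examples. Section~\ref{s:bsc} treats binary symmetric
direct links, and Section~\ref{s:concl} concludes. The longer proofs are in the
appendices.

\section{Channel Models and Preliminaries}\label{s:model}

\subsection{Discrete Memoryless Model}

All alphabets are finite. The source has two inputs, $X_R$ and $X$. The relay
input is a pair $X_2=(S,L)$, where $S$ is the jamming symbol and
$L\in\mathcal L$ is a symbol that only the destination hears. The channel is
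memoryless and has two components, which are independent given the inputs.

\begin{enumerate}
\item In the first component, the relay receives $Y_1$ and the eavesdropper
receives $Z_1$, according to $p(y_1,z_1|x_R)$.
\item In the second component, a state $T\in\mathcal T$ is drawn from a law
$\pi$, independently of the inputs. The destination receives $(T,Y,X_2)$, where
$Y$ is drawn from $p(y|x,t)$. The eavesdropper receives $Z$, drawn from
$p(z|x,s)$.
\end{enumerate}

The relay-destination link is noiseless because the destination receives $X_2$.
The transmitters do not know the states and have no feedback from the
destination.

A code of length $n$ and rate $R$ carries a uniform message $M$ of $nR$ bits.
The source uses a stochastic encoder. The relay symbol $X_{2,i}$ is a function
of $Y_1^{i-1}$ and of private randomness. There is no shared randomness. For a
cost function $c\ge0$ with $\min_s c(s)=0$, the relay must satisfy
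\begin{equation}\label{eq:cost}
\frac1n\sum_{i=1}^n\E\,c(S_i)\le w .
\end{equation}
The secrecy capacity $C_s(w)$ is the supremum of the rates at which the error
probability and $\frac1nI(M;Z_1^n,Z^n)$ can both be made to vanish. We put
\[
C_1=\max_{p(x_R)}H(Y_1|Z_1).
\]

\begin{definition}\label{def:clean}
The relay is \emph{deaf} if $Y_1$ is constant. The channel has \emph{clean
relay links} if $Y_1$ is a function of $X_R$ and $\log|\mathcal L|\ge C_1$.
\end{definition}

A channel with a deaf relay has clean relay links, with $C_1=0$. The definition
places no restriction on how the eavesdropper hears the first component.

\begin{remark}\label{rem:S}
Our coding schemes never use the destination's copy of $S$. All capacity
results below therefore also hold if the destination receives only $(T,Y,L)$.
The outer bounds hold for any destination whose output can be simulated from
$(T,Y,X_2)$.
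\end{remark}

\subsection{Linear Fading Model}

Let $\F_q$ be the field with $q$ elements. In the linear fading model,
$X\in\F_q^m$ and
\begin{equation}\label{eq:lin}
Y=H_TX,\qquad Z=X+S,
\end{equation}
where $H_t$ is a matrix over $\F_q$ for each state $t$. The jamming levels are
given by subspaces and costs
\[
B_0\subseteq B_1\subseteq\dots\subseteq B_k\subseteq\F_q^m,\qquad
0=c_0\le c_1\le\dots\le c_k .
\]
The jamming alphabet is $B_k$, and $c(s)=c_\ell$ for the least $\ell$ with
$s\in B_\ell$. We write $N_t=B_k\cap\ker H_t$.

For $m=k=1$, $B_0=\{0\}$, $B_1=\F_q$ and $c_1=1$, the cost is the Hamming
weight. In the layered model of \cite{ADT,TseYates}, the coordinates are the
digits of a signal and $B_\ell$ is spanned by the $\ell$ least significant
ones. Then $c_\ell$ is the power needed to reach digit $\ell$, and $H_T$
deletes a random number of the least significant digits.

Logarithms are to base $2$ unless marked otherwise, and $x^+=\max(x,0)$. We
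write $h_q(w)=h(w)+w\log(q-1)$.

\section{Discrete Memoryless Channel: Outer and Inner Bounds}\label{s:dmc}

The outer bound replaces the second component by a channel in which the state
depends on the jamming symbol.

\begin{definition}
Let $\nu$ be a law on the jamming alphabet. A \emph{surrogate} for $\nu$ is a
channel $Q(t,y,z|x,s)$ such that, for some kernel $\kappa(t|s)$,
\begin{equation}\label{eq:sur}
\sum_{t,y}Q=p(z|x,s),\qquad
\sum_zQ=\kappa(t|s)\,p(y|x,t),\qquad
\sum_s\nu(s)\kappa(t|s)=\pi(t).
\end{equation}
With $(X,S,T,Y,Z)$ distributed as $p(x)\nu(s)Q(t,y,z|x,s)$, define
\[
G(\nu)=\min_Q\max_{p(x)}I(X,S;T,Y|Z),\qquad
\Gamma(\mu)=\sup_\nu\,[G(\nu)-\mu\,\E_\nu c(S)] .
\]
\end{definition}

The surrogates for $\nu$ form a nonempty compact set, so the minimum exists.

\begin{theorem}\label{th:outer}
For every channel of Section~\ref{s:model}-A,
\begin{equation}\label{eq:outer}
C_s(w)\le C_1+\inf_{\mu\ge0}\,[\mu w+\Gamma(\mu)] .
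\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{a:outer}. At time $i$ we use the best surrogate for the
conditional law of $S_i$ given the earlier surrogate states.
\end{IEEEproof}

\begin{remark}
The bound of \cite[Theorem 2]{Tang} requires the destination's marginal to be
correct for every pair $(x,s)$. This is the choice $\kappa(t|s)=\pi(t)$. In
\eqref{eq:sur} the marginal only has to be correct after averaging over $s$.
\end{remark}

The inner bound that we need is standard.

\begin{proposition}\label{pr:inner}
Suppose the relay links are clean. Let $\tau_j$ be finitely many time fractions
summing to one, and let $p_j(x)\nu_j(s)$ be input laws with
$\sum_j\tau_j\E_{\nu_j}c(S)\le w$. Then
\[
C_s(w)\ge C_1+\sum_j\tau_j\,[I_j(X;T,Y)-I_j(X;Z)]^+ ,
\]
where $I_j$ is computed for the true channel under $p_j\nu_j$.
\end{proposition}

\begin{IEEEproof}
By \cite{CK}, a memoryless wiretap channel with legitimate output $A$ and
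eavesdropper output $A'$ supports the secrecy rate $I(V;A)-I(V;A')$, for any
$V$ placed before the channel input. On the first component take $V=Y_1$. This
is allowed because $Y_1$ is a function of $X_R$, and it gives the rate $C_1$.
The relay decodes this message and sends it over $L$ in the next block. The loss
of one block is negligible over many blocks.

On the second component, the relay sends i.i.d.\ symbols with law $\nu_j$ for a
fraction $\tau_j$ of the time. This creates a memoryless wiretap channel, on
which we take $V=X$. All these codes use independent messages and independent
randomness, so their leakages add.
\end{IEEEproof}

\section{Linear Fading Model}\label{s:linear}

\subsection{Secrecy Capacity}

Fix a subspace $\cC\subseteq B_k$. Let $X$ be uniform on $\cC$ and let $S$ have
any law on $\cC$. Then
\begin{equation}\label{eq:rate}
I(X;T,Y)-I(X;Z)=H(S)-\E\log|\cC\cap N_T| .
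\end{equation}
Let $\Phi(w)$ be the largest rate obtained by time sharing among such pairs
with average cost at most $w$. Define
\begin{equation}\label{eq:Psi}
\Psi(\mu)=\max_{\cC\subseteq B_k}\Big[\log\sum_{s\in\cC}2^{-\mu c(s)}
-\E\log|\cC\cap N_T|\Big],
\end{equation}
where the maximum is over subspaces. By the Gibbs variational principle,
$\Psi(\mu)$ is the largest value of \eqref{eq:rate} minus $\mu\,\E c(S)$. The
function $\Phi$ is concave, nondecreasing and upper semicontinuous. Hence
\begin{equation}\label{eq:Phi}
\Phi(w)=\inf_{\mu\ge0}\,[\mu w+\Psi(\mu)] .
\end{equation}
Our main result is that no code does better.

\begin{theorem}\label{th:linear}
Consider the linear fading model with clean relay links. Suppose that
$q\ge|\mathcal T|$, or that the subspaces $N_t$ are totally ordered by
inclusion. Then for every state law $\pi$, all levels and costs, and every
$w\ge0$,
\[
C_s(w)=C_1+\Phi(w).
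\]
\end{theorem}

\begin{IEEEproof}
Proposition~\ref{pr:inner} and \eqref{eq:rate} give achievability. In
Appendix~\ref{a:linear} we show that $\Gamma(\mu)\le\Psi(\mu)$ for all
$\mu\ge0$. The converse then follows from Theorem~\ref{th:outer} and
\eqref{eq:Phi}.
\end{IEEEproof}

For a single antenna, the links to the eavesdropper may fade as well. In the
\emph{erasure model}, $X,S\in\F_q$ and the cost is the Hamming weight. The
direct link erases $X$ with probability $\lambda$. The eavesdropper sees $X+S$
with probability $\beta>0$, sees $X$ with probability $\gamma$, and otherwise
sees nothing. It knows which of the three events occurred. For
$\delta\in[0,1)$, put
\begin{equation}\label{eq:Phid}
\Phi_\delta(w)=\begin{cases}
w\log\dfrac{q-1}{q^{\delta}-1}, & 0\le w<1-q^{-\delta},\\[2mm]
h_q(w)-\delta\log q, & 1-q^{-\delta}\le w\le 1-q^{-1},\\[1mm]
(1-\delta)\log q, & w>1-q^{-1}.
\end{cases}
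\end{equation}

\begin{theorem}\label{th:erasure}
Consider the erasure model with clean relay links, and let
$a=1-\lambda-\gamma$. If $a\le0$, then $C_s(w)=C_1$. If $a>0$, then
\[
C_s(w)=C_1+(a-\beta)^+\log q+\beta\,\Phi_\delta(w),\qquad
\delta=(1-a/\beta)^+ .
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{a:erasure}.
\end{IEEEproof}

Below the budget $1-q^{-\delta}$, the optimal relay jams with density exactly
$1-q^{-\delta}$ for part of the time. For the rest of the time $X=S=0$. Formula
\eqref{eq:intro} is the case $q=2$, $\beta=1$, $C_1=0$.

\begin{remark}\label{rem:sam}
For $q=2$ and $\beta=1$, our converse proves the following inequality. Let
$S^n$ be independent of $(M,X^n)$, and let $E^n$ be $X^n$ with i.i.d.\ erasures
of probability $\lambda\in(0,1)$. Then
\[
H(M|X^n+S^n)\le H(M|E^n)+\E|S^n|\,\log\frac1{2^\lambda-1},
\]
where $|\cdot|$ is the Hamming weight. Take $M=X^n$ uniform on a linear code,
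and let $S^n$ be a codeword drawn with probability proportional to
$(2^\lambda-1)^{|s|}$. This gives
$\log\sum_s(2^\lambda-1)^{|s|}\le H(X^n|E^n)$, with the sum over the code,
which is the known bound on weight distributions from \cite{Sam,HSS}. For this
binary channel, the dual form of our coupling problem is essentially the
$\ell_\infty$ case of the inequality in \cite{Sam}.
\end{remark}

\subsection{Illustration of Results}

\begin{example}
In \cite[Example 3]{ASCP}, the relay receives two bits, one of which is
overheard. It sends one private bit to the destination and adds one bit to the
source's direct bit at the eavesdropper. The relay links are clean, with
$C_1=1$. Now erase the direct bit with probability $\lambda\in(0,1)$, and limit
the jamming bit to weight $w$. By Theorem~\ref{th:erasure},
$C_s(w)=1+\Phi_\lambda(w)$.

For $\lambda=1/2$, each flip buys $\log(1+\sqrt2)\approx1.27$ secret bits, up
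to $w\approx0.293$. At $w=0.01$ the direct link contributes $0.0127$ bits,
while $(1-\lambda)h(w)\approx0.0404$.
\end{example}

\begin{example}
Let $X=(X',X'')\in\F_q^2$. The destination sees $X'$ or $X''$, each with
probability $1/2$. Every nonzero vector of $\F_q^2$ is a jamming symbol of cost
$1$. Put $\theta=2^{-\mu}$. In \eqref{eq:Psi}, the diagonal has value
$\log(1+(q-1)\theta)$, and no other line does better. The whole plane has value
$\log(1+(q^2-1)\theta)-\log q$, which is no larger.

Hence $\Phi(w)=h_q(w)$ for $w\le1-1/q$. Uniform signaling on the whole plane,
even when time shared with silence, gives at most $w\log(q+1)$. The choice of
subspace therefore matters by an unbounded factor as $w\to0$.
\end{example}

The last example has no cost constraint and lies within the model of
\cite{ASCP}.

\begin{example}\label{ex:false}
Let the relay be deaf and let $Z_1$ be constant. Let $X\in\F_2^m$, and let the
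relay alphabet consist of the $m$ unit vectors. The eavesdropper sees $X+S$.
The destination sees only $X$, with each coordinate erased independently with
probability $1/2$. A code of length $n$ for this channel is a code of length
$nm$ for the binary erasure model with $w=1/m$. By Remark~\ref{rem:S} and
\eqref{eq:Phid},
\[
C_s\le m\,\Phi_{1/2}(1/m)\le\log(1+\sqrt2)\qquad\text{for every }m .
\]

The formula for Case~2 in \cite[Theorem 4]{ASCP} is, in the notation used
there,
\[
\max\big[\min\{I(V_DV_R;YY_1|V_2U),\,I(V_DV_2;Y|U)\}-I(V_DV_2;Y_2|U)\big]^+ .
\]
The maximum is over all laws with $U\to(V_R,V_D,V_2)\to(X_R,X_D,X_2)$. Take
$U$, $V_R$ and $V_2$ constant, and let $V_D=X_D=X_2$ be a uniform unit vector.
The eavesdropper then receives $0$, and the destination identifies $V_D$ with
probability at least $1/2$. The formula is thus at least $\frac12\log m$, which
exceeds $C_s$ for $m\ge6$ and is unbounded.

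The cause is that the prefix channel in that theorem correlates the inputs of
two separate nodes. The example does not contradict the use of the formula as
an outer bound.
\end{example}

\section{Binary Symmetric Model}\label{s:bsc}

When the direct link makes errors, our results are partial. Let the relay be
deaf and let $Z_1$ be constant. Let $X,S\in\F_2$ and $Z=X+S$, with the Hamming
cost and $w\le1/2$. Given $T=t$, let the direct link be a binary symmetric
channel with crossover probability $p_t$. Put $\lambda=\E\,h(p_T)$, and assume
$0<\lambda<1$.

\begin{theorem}\label{th:bsc}
In the binary symmetric model the following hold.
\begin{enumerate}
\item Among codes for which the destination can recover the transmitted word
$X^n$ with vanishing error, the largest secrecy rate is $\Phi_\lambda(w)$,
given by \eqref{eq:Phid} with $q=2$.
\item If $p_t=p<1/2$ for all $t$ and $w/(1-w)\ge2\sqrt{p(1-p)}$, then
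$C_s(w)=h(w)-h(p)$, with no restriction on the code.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{a:bsc}.
\end{IEEEproof}

\section{Conclusions}\label{s:concl}

Coupling the destination's channel states with the jamming signal gives a
single-letter outer bound for relay eavesdropper channels with a noiseless
relay-destination link. With clean relay links, the bound is the secrecy
capacity of the erasure model. It is also the secrecy capacity of the linear
fading model when the field is large enough or the kernels are nested. In these
channels no dependence across time in the jamming signal improves on time
sharing.

Several cases are not settled here. A Gaussian or binary symmetric link without
fading has no state to couple. We make no claim about the Gaussian model, and
we do not know whether the restriction on codes in part~1 of
Theorem~\ref{th:bsc} can be removed. For noisy source-relay links, and for
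jamming that the destination cannot remove, we have only the outer bound.

\appendices

\section{Proof of Theorem~\ref{th:outer}}\label{a:outer}

\begin{lemma}\label{le:block}
Let $S^n$ be independent of $(M,X^n)$, and let $T^n,Y^n,Z^n$ be produced by the
second component. Then for every $\mu\ge0$,
\[
H(M|Z^n)-H(M|T^n,Y^n)\le\mu\sum_{i=1}^n\E\,c(S_i)+n\Gamma(\mu).
\]
\end{lemma}

\begin{IEEEproof}
We construct new outputs recursively and denote them by the same letters.
Suppose the first $i-1$ outputs have been defined. For each $t^{i-1}$ of
positive probability, let $\nu_{t^{i-1}}$ be the law of $S_i$ given
$T^{i-1}=t^{i-1}$. For other $t^{i-1}$, choose it arbitrarily. Let
$Q_{t^{i-1}}$ be a surrogate attaining $G(\nu_{t^{i-1}})$, with kernel
$\kappa_{t^{i-1}}$. Draw $(T_i,Y_i,Z_i)$ from $Q_{T^{i-1}}(\cdot|X_i,S_i)$. The
joint law is
\begin{equation}\label{eq:joint}
p(m,x^n)\,p(s^n)\prod_{i=1}^nQ_{t^{i-1}}(t_i,y_i,z_i|x_i,s_i).
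\end{equation}

\emph{The marginals are unchanged.} Sum \eqref{eq:joint} over $(t_n,y_n)$, then
over $(t_{n-1},y_{n-1})$, and so on. By the first condition in \eqref{eq:sur},
the result is $p(m,x^n)p(s^n)\prod_ip(z_i|x_i,s_i)$. So $(M,Z^n)$ has its true
law.

Summing \eqref{eq:joint} over $z^n$ instead gives
\[
p(m,x^n)\cdot\Big[p(s^n)\prod_i\kappa_{t^{i-1}}(t_i|s_i)\Big]\cdot
\prod_ip(y_i|x_i,t_i).
\]
Thus $(S^n,T^n)$ is independent of $(M,X^n)$. By the last condition in
\eqref{eq:sur},
\[
\Pr(T_i=t\,|\,T^{i-1}=t^{i-1})
=\sum_s\nu_{t^{i-1}}(s)\,\kappa_{t^{i-1}}(t|s)=\pi(t).
\]
So $T^n$ is i.i.d.\ with law $\pi$, and $(M,T^n,Y^n)$ also has its true law.

\emph{Single-letterization.} The left side of the lemma can now be evaluated
under \eqref{eq:joint}. It is at most
\begin{align*}
I(M;T^n,Y^n|Z^n)&\le I(X^n,S^n;T^n,Y^n|Z^n)\\
&=H(T^n,Y^n|Z^n)-H(T^n,Y^n,Z^n|X^n,S^n)+H(Z^n|X^n,S^n).
\end{align*}
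By the chain rule and \eqref{eq:joint},
\begin{align*}
H(T^n,Y^n|Z^n)&\le\sum_iH(T_i,Y_i|Z_i,T^{i-1}),\\
H(T^n,Y^n,Z^n|X^n,S^n)&=\sum_iH(T_i,Y_i,Z_i|X_i,S_i,T^{i-1}),\\
H(Z^n|X^n,S^n)&=\sum_iH(Z_i|X_i,S_i,T^{i-1}).
\end{align*}
The last line holds because all surrogates have the same $Z$-marginal. The
left side of the lemma is therefore at most
\[
\sum_iI(X_i,S_i;T_i,Y_i|Z_i,T^{i-1}).
\]
Given $T^{i-1}=t^{i-1}$, the symbols $X_i$ and $S_i$ are independent, $S_i$ has
law $\nu_{t^{i-1}}$, and the channel is $Q_{t^{i-1}}$. The $i$th term is thus
at most $\E\,G(\nu_{T^{i-1}})\le\mu\,\E\,c(S_i)+\Gamma(\mu)$.
\end{IEEEproof}

Now take a sequence of reliable and secret codes of rate $R$, and let
$\Omega=(Y_1^n,Z_1^n)$. The relay input $X_2^n$ is a function of $\Omega$ and
of randomness that is independent of $(M,X^n,\Omega)$. Given $\Omega$, it is
therefore independent of $(M,X^n,T^n,Y^n)$. By Fano's inequality,
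\[
H(M|T^n,Y^n,\Omega)=H(M|T^n,Y^n,X_2^n,\Omega)=o(n).
\]
Using the secrecy condition,
\begin{align*}
nR&\le H(M|Z_1^n,Z^n)+o(n)\\
&\le H(Y_1^n|Z_1^n)+H(M|Z^n,\Omega)-H(M|T^n,Y^n,\Omega)+o(n).
\end{align*}
The first term is at most $nC_1$. Apply Lemma~\ref{le:block} for each value of
$\Omega$, average, and use \eqref{eq:cost}. This gives
$R\le C_1+\mu w+\Gamma(\mu)$ for every $\mu\ge0$, which is \eqref{eq:outer}.

\section{Proof of Theorem~\ref{th:linear}: the converse}\label{a:linear}

In the model \eqref{eq:lin}, any kernel $\kappa$ that maps $\nu$ to $\pi$
defines a surrogate. Given $Z$ and $T$, the vectors $H_TX$ and $H_TS$ determine
each other. So, for every $p(x)$,
\begin{align}
I(X,S;T,Y|Z)&=H(T,H_TS|Z)-H(T|S)\nonumber\\
&\le H(T,H_TS)-H(T|S)=H(S)-H(S|T,H_TS).\label{eq:red}
\end{align}
It therefore suffices to prove that, for every $\nu$ and every $\mu\ge0$,
\begin{equation}\label{eq:goal}
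H(S)-\max_\kappa H(S|T,H_TS)\le\mu\,\E_\nu c(S)+\Psi(\mu).
\end{equation}
We dualize the maximum over $\kappa$, round the dual variable to a vector of
dimensions, and construct a subspace with those dimensions.

\subsection{Duality}

For $g:B_k\to(0,\infty)$ and a subspace $W\subseteq B_k$, let
\[
M_g(W)=\max_{s\in B_k}\sum_{v\in W}g(s+v)
\]
be the largest mass of a coset of $W$.

\begin{lemma}\label{le:dual}
$\displaystyle\max_\kappa H(S|T,H_TS)
=\inf_{g>0}\Big[\sum_t\pi(t)\log M_g(N_t)-\E_\nu\log g(S)\Big]$.
\end{lemma}

\begin{IEEEproof}
A coupling of $\nu$ and $\pi$ is a family of laws $(P_t)$ on $B_k$ with
$\sum_t\pi(t)P_t=\nu$. For an arbitrary family $(P_t)$ and a function
$\varphi:B_k\to\mathbb R$, put
\[
\Lambda(P,\varphi)=\sum_t\pi(t)\big[H_{P_t}(S|H_tS)+\E_{P_t}\varphi(S)\big]
-\E_\nu\varphi(S).
\]
The infimum over $\varphi$ is $-\infty$ unless $(P_t)$ is a coupling. So the
left side of the lemma is $\max_P\inf_\varphi\Lambda$.

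The function $\Lambda$ is affine in $\varphi$. It is concave and continuous in
$P$, which ranges over a compact convex set. By the minimax theorem
\cite{Sion}, the maximum and the infimum can be exchanged.

Let $g=2^\varphi$. The value of $H_tS$ specifies the coset of $N_t$ that
contains $S$. On one coset, the largest value of entropy plus $\E\varphi$ is the
logarithm of its $g$-mass. The maximum of the $t$th bracket is thus
$\log M_g(N_t)$.
\end{IEEEproof}

For every $g$, the Gibbs inequality gives
\[
H(S)+\E_\nu\log g(S)-\mu\,\E_\nu c(S)\le\log\sum_sg(s)2^{-\mu c(s)} .
\]
By Lemma~\ref{le:dual}, \eqref{eq:goal} follows once we show that, for all
$g>0$,
\begin{equation}\label{eq:goal2}
\log\sum_{s\in B_k}g(s)2^{-\mu c(s)}-\sum_t\pi(t)\log M_g(N_t)\le\Psi(\mu).
\end{equation}

\subsection{Reduction to integer dimensions}

The left side of \eqref{eq:goal2} does not change when $g$ is scaled, so assume
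$\max g=1$. Let $\alpha_\ell=2^{-\mu c_\ell}-2^{-\mu c_{\ell+1}}$ for $\ell<k$,
and $\alpha_k=2^{-\mu c_k}$. These numbers are nonnegative, and
\begin{equation}\label{eq:layer}
2^{-\mu c(s)}=\sum_{\ell=0}^k\alpha_\ell\,\mathbf 1\{s\in B_\ell\}.
\end{equation}
Call a real vector $r=(r_0,\dots,r_k)$ \emph{admissible} if
$0\le r_0\le\dots\le r_k$ and $r_\ell\le\dim B_\ell$ for all $\ell$. With
$\rho_{t\ell}=\dim H_tB_\ell$, define
\[
d_t(r)=\max_\ell\,(r_\ell-\rho_{t\ell})^+,\qquad
F(r)=\log\sum_\ell\alpha_\ell q^{r_\ell}-\sum_t\pi(t)\,d_t(r)\log q .
\]

Take $r_\ell=\log_qM_g(B_\ell)$. This vector is admissible, and by
\eqref{eq:layer},
\[
\sum_sg(s)2^{-\mu c(s)}\le\sum_\ell\alpha_\ell q^{r_\ell}.
\]
A coset of $B_\ell$ is a union of $q^{\rho_{t\ell}}$ cosets of
$B_\ell\cap N_t$. Hence
\[
M_g(N_t)\ge M_g(B_\ell\cap N_t)\ge q^{r_\ell-\rho_{t\ell}} .
\]
Also $M_g(N_t)\ge1$, so $M_g(N_t)\ge q^{d_t(r)}$. The left side of
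\eqref{eq:goal2} is therefore at most $F(r)$.

Let $U$ be uniform on $[0,1)$, and set $R_\ell=\lfloor r_\ell+U\rfloor$ with
the same $U$ for all $\ell$. The vector $R$ is admissible and $\E R=r$. The
$\rho_{t\ell}$ are integers and the floor commutes with maxima. It follows that
$d_t(R)=\lfloor d_t(r)+U\rfloor$, and so $\E\,d_t(R)=d_t(r)$. The first term of
$F$ is convex. By Jensen's inequality, $F(r)\le\E F(R)$.

It remains to show that $F(r)\le\Psi(\mu)$ for admissible \emph{integer}
vectors $r$.

\subsection{Construction of the subspace}

\begin{lemma}\label{le:sub}
Suppose $q\ge|\mathcal T|$, or the $N_t$ are totally ordered. For every
admissible integer vector $r$, there is a subspace $\cC\subseteq B_k$ with
\[
\dim(\cC\cap B_\ell)\ge r_\ell\ \text{ for all }\ell,\qquad
\dim(\cC\cap N_t)\le d_t(r)\ \text{ for all }t .
\]
\end{lemma}

\begin{IEEEproof}
Start with $\cC=\{0\}$. For $\ell=0,\dots,k$ in turn, add vectors of $B_\ell$
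one at a time until $\dim\cC=r_\ell$. This will give the first property.

Consider one step at stage $\ell$. Before the step, $\cC$ is a proper subspace
of $B_\ell$, since $\dim\cC<r_\ell\le\dim B_\ell$. Call a state $t$ \emph{open}
if $H_t\cC\ne H_tB_\ell$. For an open state,
$W_t=B_\ell\cap(\cC+N_t)$ is a proper subspace of $B_\ell$ that contains $\cC$.

The subspaces $W_t$ of the open states do not cover $B_\ell$. If the $N_t$ are
totally ordered, then so are the $W_t$, and their union is one of them. If
$|\mathcal T|\le q$ and $d=\dim B_\ell$, then their union has at most
$1+q(q^{d-1}-1)<q^d$ elements. Add to $\cC$ a vector of $B_\ell$ that lies
outside $\cC$ and outside all these $W_t$.

Recall that $\dim(\cC\cap N_t)=\dim\cC-\dim H_t\cC$. If $t$ was open, both
terms increase by one, and the difference is unchanged. If $t$ was not open,
then after the step the difference equals
$\dim\cC-\rho_{t\ell}\le r_\ell-\rho_{t\ell}\le d_t(r)$. The difference starts
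at $0\le d_t(r)$, so it never exceeds $d_t(r)$.
\end{IEEEproof}

For the subspace of Lemma~\ref{le:sub}, \eqref{eq:layer} gives
\[
\sum_{s\in\cC}2^{-\mu c(s)}=\sum_\ell\alpha_\ell\,|\cC\cap B_\ell|
\ge\sum_\ell\alpha_\ell q^{r_\ell}.
\]
Also $\log|\cC\cap N_t|\le d_t(r)\log q$. Thus $F(r)\le\Psi(\mu)$. This proves
\eqref{eq:goal2}, hence \eqref{eq:goal}, and hence $\Gamma(\mu)\le\Psi(\mu)$.

\section{Proof of Theorem~\ref{th:erasure}}\label{a:erasure}

\subsection{The case $\beta=1$}

Let the erasure probability be $\delta\in[0,1)$. This is the linear model with
$m=1$, and its two kernels are nested. The only subspaces are $\{0\}$ and
$\F_q$, so \eqref{eq:Psi} becomes
\[
\Psi_\delta(\mu)=\big[\log(1+(q-1)2^{-\mu})-\delta\log q\big]^+ .
\]
The largest entropy of $S$ at weight at most $w$ is $h_q(\min\{w,1-1/q\})$. So
$\Phi$ is the upper concave envelope of the origin and the curve
$h_q(\min\{w,1-1/q\})-\delta\log q$.

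Since $h_q(w)-wh_q'(w)=-\log(1-w)$, for $\delta>0$ the tangent from the origin
touches this curve at $w=1-q^{-\delta}$. Its slope is
$\log\frac{q-1}{q^\delta-1}$. For $\delta=0$ the curve itself passes through
the origin. Thus $\Phi=\Phi_\delta$, and
\begin{equation}\label{eq:conj}
\Phi_\delta(w)=\inf_{\mu\ge0}\,[\mu w+\Psi_\delta(\mu)].
\end{equation}

\subsection{The general case}

\emph{Inner bound.} Let $X$ be uniform. Let $S$ be nonzero with probability
$w'\le1-1/q$, and uniform on the nonzero symbols in that case. Then
\[
I(X;T,Y)-I(X;Z)=(a-\beta)\log q+\beta\,h_q(w').
\]
If $a\ge\beta$, take $w'=\min\{w,1-1/q\}$. If $0<a<\beta$, the right side is
$\beta[h_q(w')-\delta\log q]$, and time sharing with silence gives
$\beta\Phi_\delta(w)$. If $a\le0$, keep $X=S=0$. In each case
Proposition~\ref{pr:inner} gives the stated rate.

\emph{Outer bound.} Fix $\nu$. We build a surrogate by first drawing the
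eavesdropper's event, independently of $(X,S)$, and then deciding whether the
direct link erases.

Suppose $a\le0$, so that $1-\lambda\le\gamma$. Let the direct link deliver $X$
only when the eavesdropper sees $X$, with total probability $1-\lambda$. Then
$I(X,S;T,Y|Z)=0$, and Theorem~\ref{th:outer} with $\mu=0$ gives
$C_s(w)\le C_1$.

Suppose $a>0$. Use the following rules.
\begin{enumerate}
\item If the eavesdropper sees $X$, the direct link delivers $X$.
\item If it sees $X+S$, the direct link erases according to the kernel that
attains the maximum in \eqref{eq:goal}, for the law $\nu$ and erasure
probability $\delta$.
\item If it sees nothing, the direct link delivers $X$ independently of the
inputs, on an event of total probability $(a-\beta)^+$. This is possible
because $a-\beta\le1-\beta-\gamma$.
\end{enumerate}
Given $S$, the state is independent of $X$. The probability of delivery is
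\[
\gamma+\min\{a,\beta\}+(a-\beta)^+=1-\lambda .
\]
So the rules define a surrogate for $\nu$.

The eavesdropper's event is part of $Z$, so $I(X,S;T,Y|Z)$ splits into three
terms. The first is zero, and the third is at most $(a-\beta)^+\log q$. By
\eqref{eq:red} and \eqref{eq:goal}, the second is at most
$\beta[\mu\,\E_\nu c(S)+\Psi_\delta(\mu)]$. Hence
\[
\Gamma(\beta\mu)\le(a-\beta)^+\log q+\beta\,\Psi_\delta(\mu).
\]
Theorem~\ref{th:outer} and \eqref{eq:conj} complete the proof.

\section{Proof of Theorem~\ref{th:bsc}}\label{a:bsc}

For uniform $X$ and i.i.d.\ jamming of weight $w'$, we have
$I(X;T,Y)-I(X;Z)=h(w')-\lambda$. The usual wiretap code with $V=X$ lets the
destination recover the transmitted word. With time sharing, this gives
achievability in both parts.

\subsection{Converse for part 1}

The function $u\mapsto h(p*h^{-1}(u))$ is convex on $[0,1]$, where $*$ denotes
binary convolution \cite{WynerZiv}. Bound it by its chord and average over the
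state. This gives the known inequality $I(X;T,Y)\le(1-\lambda)H(X)$ for every
binary $X$.

Let $E^n$ be $X^n$ with i.i.d.\ erasures of probability $\lambda$. Let $O$
collect outputs at times other than $i$, from either channel. Then
\begin{align*}
I(X^n;T_i,Y_i,O)&=I(X^n;O)+I(X_i;T_i,Y_i|O)\\
&\le I(X^n;O)+(1-\lambda)H(X_i|O)=I(X^n;E_i,O).
\end{align*}
Replacing the outputs one at a time gives $H(X^n|E^n)\le H(X^n|T^n,Y^n)$.

The relay is deaf, so $X_2^n$ is independent of $(M,X^n,T^n,Y^n)$. If the
destination recovers $M$ and $X^n$, then Fano's inequality gives
$H(X^n|T^n,Y^n)=o(n)$ and $H(M|X^n)=o(n)$. Hence
\[
nR\le H(M|Z^n)+o(n)\le H(X^n|Z^n)-H(X^n|E^n)+o(n).
\]
Apply Lemma~\ref{le:block} to the binary erasure model with $\beta=1$, with
$X^n$ in the role of the message. There $\Gamma\le\Psi_\lambda$, so
\eqref{eq:conj} gives $R\le\Phi_\lambda(w)$.

\subsection{Converse for part 2}

We insert an auxiliary receiver, a device studied in general in
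\cite{GohariNair}. All variables below are vectors of length $n$, and
$Y=X+N$. Choose $b\le1/2$ with $2b(1-b)=w$, and put $p'=b^2/(1-w)$. Then
$p'\le1/2$ and $2\sqrt{p'(1-p')}=w/(1-w)$. By hypothesis, $p'\ge p$.

Let $D$ have i.i.d.\ uniform bits. Let $N'$ be i.i.d., with $N_i+N_i'$ equal to
$1$ with probability $p'$. Both are independent of everything else. Put
\[
A_i=S_iD_i+N_i+N_i',\qquad Y_0=X+A .
\]
The vector $Y_0$ is $Y$ plus a vector independent of $(M,X,Y)$. So
$M\to X\to Y\to Y_0$ is a Markov chain, and $H(Y_0)\ge H(Y)$. Therefore
\[
I(M;Y)-I(M;Y_0)\le I(X;Y)-I(X;Y_0)\le H(A)-nh(p).
\]
Since $Y_0+Z=A+S$, we also have
\[
I(M;Y_0)-I(M;Z)\le I(X,S;Y_0|Z)\le H(A+S)-H(A|S).
\]
Let $u\le w$ be the average weight of $S$ per symbol. Both $A$ and $A+S$ have
average weight $(1-u)p'+u/2$, and $H(A|S)=n[(1-u)h(p')+u]$. Adding the two
bounds gives
\[
\frac1n[I(M;Y)-I(M;Z)]\le f(u)-h(p),
\]
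where
\[
f(u)=2h\big((1-u)p'+u/2\big)-(1-u)h(p')-u .
\]

For a single symbol $S_1$ of weight $u$, we have
$f(u)-h(u)=I(A_1;A_1+S_1)\ge0$. At $u=w$, the bits $A_1$ and $A_1+S_1$ are
independent, each of weight $b$. Hence $f(w)=h(w)$ and $f'(w)=h'(w)\ge0$. Since
$f$ is concave, $f(u)\le h(w)$ for all $u\le w$. Fano's inequality and the
secrecy condition now give $R\le h(w)-h(p)$.

\begin{thebibliography}{99}

\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech.
J.}, vol.~54, 1975.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with
confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.

\bibitem{LaiElGamal} L.~Lai and H.~El~Gamal, ``The relay-eavesdropper channel:
Cooperation for secrecy,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{TekinYener} E.~Tekin and A.~Yener, ``The general Gaussian
multiple-access and two-way wiretap channels: Achievable rates and cooperative
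jamming,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{Tang} X.~Tang, R.~Liu, P.~Spasojevi\'c, and H.~V. Poor, ``Interference
assisted secret communication,'' arXiv:0908.2397.

\bibitem{HeYener} X.~He and A.~Yener, ``Providing secrecy with structured
codes: Tools and applications to two-user Gaussian channels,''
arXiv:0907.5388.

\bibitem{XieUlukus} J.~Xie and S.~Ulukus, ``Secure degrees of freedom of
one-hop wireless networks,'' arXiv:1209.5370.

\bibitem{FritschekWunder} R.~Fritschek and G.~Wunder, ``Towards a constant-gap
sum-capacity result for the Gaussian wiretap channel with a helper,''
arXiv:1601.06437.

\bibitem{ChenGeng} J.~Chen and C.~Geng, ``Optimal secure GDoF of symmetric
Gaussian wiretap channel with a helper,'' arXiv:1812.10457.

\bibitem{ASCP} V.~Aggarwal, L.~Sankar, A.~R. Calderbank, and H.~V. Poor,
``Secrecy capacity of a class of orthogonal relay eavesdropper channels,''
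arXiv:0812.2275.

\bibitem{EGZ} A.~El~Gamal and S.~Zahedi, ``Capacity of a class of relay
channels with orthogonal components,'' \emph{IEEE Trans. Inf. Theory}, vol.~51,
2005.

\bibitem{ADT} A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless
network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf.
Theory}, vol.~57, 2011.

\bibitem{TseYates} D.~N.~C. Tse and R.~D. Yates, ``Fading broadcast channels
with state information at the receivers,'' \emph{IEEE Trans. Inf. Theory},
vol.~58, 2012.

\bibitem{Sato} H.~Sato, ``An outer bound to the capacity region of broadcast
channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.

\bibitem{Marton} K.~Marton, ``A simple proof of the blowing-up lemma,''
\emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.

\bibitem{Sam} A.~Samorodnitsky, ``An improved bound on $\ell_q$ norms of noisy
functions,'' arXiv preprint, 2020.

\bibitem{HSS} J.~H\c{a}z{\l}a, A.~Samorodnitsky, and O.~Sberlo, ``On codes
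decoding a constant fraction of errors on the BSC,'' in \emph{Proc. ACM Symp.
Theory of Computing}, 2021.

\bibitem{Jaggi} S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain,
and L.~Tolhuizen, ``Polynomial time algorithms for multicast network code
construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{Sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J.
Math.}, vol.~8, 1958.

\bibitem{WynerZiv} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of
certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf.
Theory}, vol.~19, 1973.

\bibitem{GohariNair} A.~Gohari and C.~Nair, ``Outer bounds for multiuser
settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory},
vol.~68, 2022.

\end{thebibliography}
\end{document}
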